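\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round,authoryear]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eq}{\mathrm{e}_q}
\newcommand{\adv}{\mathsf{adv}}
\newcommand{\negl}{\mathsf{negl}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\DG}{\mathcal{DG}}
\newcommand{\ZO}{\mathcal{ZO}}
\newcommand{\HWT}{\mathcal{HWT}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sC}{\mathscr{C}}

\title{RLWE-Based Pseudorandomness of Rounding and Arbitrarily Truncated Noise over Rings with Polynomial Modulus and Bounded Samples}
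\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when the Gaussian noise of ring learning with errors (RLWE) can be replaced by severely truncated noise or by rounding. Two reductions from decision RLWE with Gaussian parameter $\sigma_0$ are given, for power-of-two cyclotomic rings of dimension $N$, any modulus $q$, and a number $T$ of samples fixed in advance. The first preserves the dimension and the secret distribution, which may be uniform, Gaussian, ternary, or sparse of weight $N^{\Omega(1)}$. It shows that decision ring learning with rounding from $q$ to $p$ is hard when $q/p\geq\sigma_0TN^{1+\varepsilon}$, so that a polynomial modulus suffices. The second starts from RLWE in a subring and loses only a negligible additive term. For uniform secrets and polynomial moduli, it shows under the polynomial hardness of RLWE that uniform or truncated Gaussian noise of width $TN^{\varepsilon}$ is secure, whatever the ratio between the truncation value and the Gaussian parameter. It extends to all publicly dithered quantizers, and attains the optimal exponent of $T$ for this class. The chosen-plaintext security of the Cheon-Kim-Kim-Song (CKKS) cryptosystem follows for every truncation ratio, provided that the noise has sufficient polynomial width and, for evaluation keys, that Gaussian RLWE is circularly secure. A numerical example evaluates the second reduction.
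\end{abstract}

\section{Introduction}
Homomorphic encryption allows a fusion center to process the data of many sensors without seeing them. The CKKS cryptosystem \citep{ckks} is well suited to control and identification because it computes on approximate real numbers. Its security rests on the decision RLWE problem \citep{lpr}: pairs $(a,as+e)$ in a ring of dimension $N$ modulo $q$ should be indistinguishable from uniform pairs when the noise $e$ is Gaussian.

An implementation truncates the Gaussian of parameter $\sigma$ at some value $\Gamma$. In their work on secure identification of multi-participant ARX systems, \citet{source} pointed out that this change calls for a new proof of indistinguishability under chosen-plaintext attack (IND-CPA). They gave one for $\Gamma\geq\sqrt2\sigma\ln N$, where truncation is statistically invisible. In practice, however, $\Gamma$ is a fixed multiple of $\sigma$. Each coefficient then loses a constant fraction of its mass, and the statistical distance between the two noise vectors tends to one. The underlying question is whether the security of RLWE depends on the Gaussian tails at all.

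The same question arises for quantization. Ring learning with rounding (RLWR) adds no noise and rounds each coefficient of $as$ from modulus $q$ to modulus $p$. \citet{bpr} proved that its samples are pseudorandom when $q/p$ is superpolynomial. For a polynomial modulus and boundedly many samples, \citet{bgmrr} proved that the secret is hard to recover, and \citet{aa} gave dimension-preserving reductions formulated over modules. The decision problem over a ring, which is what encryption needs, was left open by \citet{czz}, who used a computational variant instead. \citet{lw} later gave a search-to-decision reduction for RLWR and a reduction from RLWE to a module version. To our knowledge, no reduction from RLWE to decision RLWR with polynomial modulus was known for power-of-two cyclotomic rings, even for boundedly many samples.

The difficulty comes from the ring structure. For unstructured matrices, rounding and uniform noise can be handled by lossy matrices \citep{akpw,dm,mp}, or by the R\'enyi divergence \citep{bgmrr,bai} together with a sample-preserving search-to-decision reduction \citep{mm,btv}. These arguments use the independence of the rows, whereas the $N$ rows of a ring sample are rotations of each other. General bounded noises have been studied over modules \citep{bjrw,bjtw}, but the CKKS cryptosystem has rank one.

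In this paper, truncated noise and rounding are both viewed as coefficientwise quantizers. A quantizer enters the analysis only through its switching rate $\delta$, the probability that a unit change of the input changes the output. The contributions are the following, where $T$ is a bound on the number of samples per secret and $\sigma_0$ is the Gaussian parameter in the assumption.
\begin{itemize}
\item Decision RLWE implies the security of every quantizer with $\delta\sigma_0TN^{1+\varepsilon}\leq1$, with the same dimension, modulus and admissible secret distribution (Theorem \ref{thm1}). This gives decision RLWR with polynomial modulus. Compared to \citet{bpr}, a superpolynomial ratio $q/p$ is replaced by a polynomial one, at the price of bounding $T$. Compared to the ring results of \citet{bgmrr,czz}, pseudorandomness is obtained.
\item For a uniform secret and additive noise or public dither, the factor $N^{1+\varepsilon}$ is reduced to $24n\ln^4N$, assuming RLWE in a subring of dimension $n$ (Theorem \ref{thm2}). Under the polynomial hardness of RLWE, $\delta T\leq N^{-\varepsilon}$ is then sufficient, while some quantizer is broken when $\delta T\geq4$ (Corollary \ref{cor3}).
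\item The CKKS cryptosystem is IND-CPA secure with no condition on $\Gamma/\sigma$ (Theorem \ref{thm3}). Compared to \citet{source}, the condition on the ratio is replaced by a polynomial lower bound on $\min\{\sigma,\Gamma\}$. Evaluation keys are covered under circular security with Gaussian noise.
\end{itemize}
The noise must widen as $N$ and $T$ grow. In particular, these results do not certify the common choice $\sigma=3.2$, $\Gamma=6\sigma$.

Section 2 contains the preliminaries and formulates the problem. Section 3 states the two reductions and their consequences. Section 4 gives a numerical example, and Section 5 concludes. The longer proofs are in the appendices.

\emph{Notations.} $N\geq8$ is a power of two, $R=\Z[x]/(x^N+1)$, and $R_q=R/qR$ for an integer $q\geq2$. The number of distinct prime factors of $q$ is $\omega(q)$. A vector $u\in R_q^T$ has $m=NT$ coefficients $u^{(l)}$, and $u_S$ is its restriction to a set $S$ of positions. The inner product of coefficient vectors is $\langle u,v\rangle$. With $\bar v(x)=v(x^{-1})$, we have $\langle u,vw\rangle=\langle u\bar v,w\rangle$ for $u,v,w\in R_q$. We write $\eq(t)=\exp(2\pi\mathrm{i}t/q)$, and $\hat\nu(t)=\E_{j\sim\nu}\eq(jt)$ for a distribution $\nu$ on $\Z$ or $\Z_q$. The sets of polynomially bounded and of negligible functions are $\poly(N)$ and $\negl(N)$.

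\section{Preliminaries and problem formulation}
\subsection{Preliminaries on RLWE and the CKKS cryptosystem}
An algorithm is \emph{efficient} if it runs in classical or quantum probabilistic time $\poly(N)$. Its advantage $\adv$ between two distributions is the absolute difference of its acceptance probabilities. A distinguishing problem is \emph{hard} if every efficient algorithm has advantage in $\negl(N)$. All parameters are efficiently computable from $N$, and we assume $\sigma_0\geq1$ and $T,\sigma_0,\Gamma,\log q\in\poly(N)$. As usual, exponentially small sampling errors are ignored.

The discrete Gaussian $\DG(\sigma^2)$ gives $j\in\Z$ a probability proportional to $\exp(-j^2/(2\sigma^2))$. Conditioning on $|j|\leq\Gamma$ gives $\DG_\Gamma(\sigma^2)$. Here $\sigma=\infty$ is allowed and means uniform noise on $[-\Gamma,\Gamma]\cap\Z$. The distribution $\ZO(\beta)$ gives probability $\beta/2$ to each of $\pm1$ and $1-\beta$ to $0$. These are extended to ring elements by drawing coefficients independently. Finally, $\HWT(h)$ is uniform on the elements with $h$ coefficients $\pm1$ and all others zero. We put $\chi=\DG(\sigma_0^2)$. By Lemma 2.4 of \citet{ban},
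\begin{equation}\label{tail}
\tau_B:=\p_{j\sim\chi}(|j|>B)\leq2\exp(-B^2/(2\sigma_0^2)).
\end{equation}

\begin{definition}\label{def1}
Let $\mathcal S$ be a distribution on $R_q$, and let $\mu:R_q\to R_q^T$ be a fixed map, called the offset. The decision RLWE problem with $T$ samples and noise $\psi$ is to distinguish $(a,as+\mu(s)+e)$ from $(a,u)$. Here $a,u\in R_q^T$ are uniform, $s\sim\mathcal S$, and $e\sim\psi$, all independently.
\end{definition}

We use the following form of the CKKS cryptosystem, with noise $\psi$ and an auxiliary modulus $\mathfrak p\geq1$ such that $\log\mathfrak p\in\poly(N)$.
\begin{itemize}
\item $\mathsf{KeyGen}$. Draw $s\sim\mathcal S$ and publish $T\geq2$ pairs $(b_t,a_t)$ modulo $\mathfrak pq$, with $a_t$ uniform and $b_t=-a_ts+\mu_t(s)+e_t$. The first pair has $\mu_1=0$, and its reduction modulo $q$ is the public key $(b,a)$. Evaluation keys have $\mu_t(s)=\mathfrak ps^2$ or $\mathfrak ps(x^j)$. A pair published for proxy re-encryption has $\mu_t=0$.
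\item $\mathsf{Enc}$. Draw $v\sim\mathcal V$ and $e',e''\sim\psi$, and return $(vb+\mathsf{pt}+e',\,va+e'')\bmod q$.
\end{itemize}
The standard choices are $\mathcal S=\HWT(h)$ and $\mathcal V=\ZO(1/2)$. The cryptosystem is IND-CPA secure if no efficient adversary, given the published pairs, distinguishes the encryptions of two equally long plaintext sequences of its choice with non-negligible advantage.

\subsection{The quantized problem}
\begin{definition}\label{def2}
A \emph{quantizer} is an efficiently computable function $F(u,\zeta)$ of $u\in\Z_q$ and an efficiently samplable seed $\zeta$. Its \emph{switching rate} is
\[
\delta=\p\big(F(u,\zeta)\neq F(u+1,\zeta)\big),\qquad u\text{ uniform on }\Z_q .
\]
For $u\in R_q^T$, the vector $F(u)$ is obtained coefficientwise with independent seeds.
\end{definition}

This definition covers additive noise as well as rounding:
\begin{lemma}\label{lem1}
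(i) For $2\leq p\leq q$, the rounding map $\lfloor u\rceil_p=\lfloor pu/q+1/2\rfloor\bmod p$ has $\delta\leq p/q$.

(ii) Let $W=\min\{\sigma,\Gamma,q\}$. There is a quantizer with $\delta\leq3/W$ such that, for every $u$, $F(u,\zeta)$ is distributed as $u+e\bmod q$ with $e\sim\DG_\Gamma(\sigma^2)$.
\end{lemma}
\noindent\textbf{Proof.} See Appendix \ref{appA}. \hfill$\blacksquare$

\begin{definition}\label{def3}
Let $a,d,u\in R_q^T$ be uniform and $s\sim\mathcal S$, all independently. The \emph{quantized problem} is to distinguish $(a,F(as+\mu(s)))$ from $(a,F(u))$. The \emph{dithered problem} is to distinguish $(a,d,F(as+d))$ from $(a,d,F(u+d))$.
\end{definition}

Decision RLWR is the quantized problem with $F=\lfloor\cdot\rceil_p$ and $\mu=0$. Its reference distribution is uniform when $p$ divides $q$. For the quantizer of Lemma \ref{lem1}(ii), both problems are decision RLWE with truncated noise, since the dither $d$ can be subtracted.

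Our aims are to 1) reduce Gaussian RLWE to these problems when $\delta$ is only inverse polynomial, 2) find how many samples a given $\delta$ allows, and 3) deduce the IND-CPA security for any truncation ratio.

\section{Main results}
Both reductions start from an observation used by \citet{bpr,akpw}. Given $v\in R_q^T$ and seeds $\zeta_1,\dots,\zeta_m$, call position $l$ \emph{flagged at radius $B$} if $F(v^{(l)}-j,\zeta_l)$ is not constant over the integers $|j|\leq B$. If $v=u+e$ and $|e^{(l)}|\leq B$, then at an unflagged position $F(u^{(l)},\zeta_l)=F(v^{(l)},\zeta_l)$. Hence the noise has to be known only at flagged positions. For uniform $v$, the positions are flagged independently, and a union bound gives
\begin{equation}\label{flag}
\p(l\text{ is flagged at radius }B)\leq2B\delta .
\end{equation}
This probability is not negligible, so the flagged positions have to be simulated.

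\subsection{Security analysis in the same dimension}
This subsection shows that revealing the noise at a few positions does not help a distinguisher. We need a hardness assumption and a mild condition on the secret.

\begin{assumption}\label{asm1}
Decision RLWE is hard for dimension $N$, modulus $q$, secret distribution $\mathcal S$, noise $\chi$, and $4T$ samples with offset $(0,0,\mu,\mu)$.
\end{assumption}

\begin{definition}\label{def4}
$\mathcal S$ is \emph{admissible} if there are a constant $c_0\in(0,1/5]$ and a distribution $\nu$ on $\Z_q$ such that
\[
\mathcal S(s)\leq(N+1)\prod_l\nu(s^{(l)})\quad\forall s\in R_q,\qquad
|\hat\nu(t)|\leq\exp\big(-N^{c_0-1}\sin^2(\pi t/q)\big)\quad\forall t\in\Z_q .
\]
\end{definition}

\begin{remark}
For $\mu=0$, Assumption \ref{asm1} is the ordinary decision RLWE assumption for the secret distribution $\mathcal S$. For the offsets of evaluation keys, it is a circular security assumption. In either case it involves only untruncated Gaussian noise.
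\end{remark}

The next lemma rules out linear tests. For an integer $k\geq0$, let
\begin{equation}\label{eta}
\eta_k=\max_{w\in R_q\setminus\{0\},\ \alpha\in R_q,\ |S|\leq k}\ \p_{s\sim\mathcal S}(ws=\alpha)\prod_{l\notin S}|\hat\chi(w^{(l)})|^2 .
\end{equation}

\begin{lemma}\label{lem2}
For every $q$, the uniform distribution, $\chi$, $\ZO(1/2)$, and $\HWT(h)$ with $N^{\Omega(1)}\leq h\leq N/2$ are admissible. If $\mathcal S$ is admissible, then $\eta_k\in\negl(N)$ for every fixed $k$.
\end{lemma}
\noindent\textbf{Proof.} See Appendix \ref{appB}. \hfill$\blacksquare$

We now pass from linear tests to all efficient tests. For a positive integer $B\in\poly(N)$, let $\mathcal I$ be the set of triples $\iota=(S,\xi,\xi')$, where $S$ is a set of at most $k$ of the $m$ positions and $\xi,\xi'\in\{-B,\dots,B\}^S$. In the additive group $G=R_q^T\times R_q^T$, let
\begin{equation}\label{XY}
X=(a,\,as+e),\qquad Y=(a',\,a's+\mu(s)+e'),
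\end{equation}
where $a,a'$ are uniform, $e,e'\sim\chi$, and $s\sim\mathcal S$, all independently.

\begin{lemma}\label{lem3}
Let $g_\iota(z)$ be the acceptance probability of an efficient algorithm on input $(\iota,z)\in\mathcal I\times G$, and let $f_\iota$ be $g_\iota$ minus its mean over $G$. There is an efficient algorithm $\sC$ for the problem in Assumption \ref{asm1}, making 16 calls to the given algorithm, such that
\[
\Big|\sum_{\iota\in\mathcal I}\E\big[f_\iota(X+Y)\one_{\{e_S=\xi\}}\one_{\{e'_S=\xi'\}}\big]\Big|\leq|\mathcal I|\Big(\eta_k+\sqrt{8\,\adv(\sC)}\Big)^{1/2}.
\]
\end{lemma}
\noindent\textbf{Proof.} See Appendix \ref{appC}. \hfill$\blacksquare$

\begin{remark}
The reduction cannot evaluate the two indicators, because it does not know the noise. Each indicator, however, involves only one summand of $X+Y$, and can be removed by the Cauchy--Schwarz inequality at the cost of duplicating the other summand. Such repeated squaring goes back to \citet{bns}, and a single squaring is the double-run trick of \citet{barak,dy}. The closest result known to us is that of \citet{wll}, who derived decision module LWE with linear leakage from the search problem for use in zero-knowledge proofs. Lemma \ref{lem3} never recovers the secret and needs no condition on how $q$ splits.
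\end{remark}

\begin{theorem}\label{thm1}
Suppose that Assumption \ref{asm1} holds and $\mathcal S$ is admissible. If the switching rate of $F$ satisfies
\begin{equation}\label{cond1}
\delta\,\sigma_0\,T\,N^{1+\varepsilon}\leq1
\end{equation}
for a constant $\varepsilon>0$ and all large $N$, then the quantized problem with $T$ samples is hard.
\end{theorem}
\noindent\textbf{Proof.} See Appendix \ref{appD}. \hfill$\blacksquare$

\begin{corollary}\label{cor1}
Under Assumption \ref{asm1}, for admissible $\mathcal S$ and a constant $\varepsilon>0$, the following problems with $T$ samples are hard:
\begin{itemize}
\item[(i)] decision RLWR, if $\mu=0$ and $q/p\geq\sigma_0TN^{1+\varepsilon}$;
\item[(ii)] decision RLWE with offset $\mu$ and noise $\DG_\Gamma(\sigma^2)$, if $\min\{\sigma,\Gamma,q\}\geq\sigma_0TN^{1+\varepsilon}$.
\end{itemize}
\end{corollary}
\noindent\textbf{Proof.} By Lemma \ref{lem1}, \eqref{cond1} holds with $\varepsilon/2$ for large $N$. \hfill$\blacksquare$

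\begin{remark}
Corollary \ref{cor1}(i) allows prime, composite and power-of-two moduli. Its ratio $q/p$ is within a factor $N^{\varepsilon}$ and logarithmic factors of the one used by \citet{bgmrr} for the search problem. The reduction is polynomial but far from tight, so Theorem \ref{thm1} should be read asymptotically.
\end{remark}

\subsection{Reduction design and security analysis through a subring}
Condition \eqref{cond1} makes flagged positions rare. This subsection allows almost $N/n$ of them, where $n$ is the dimension of a subring.

\begin{assumption}\label{asm2}
For a power of two $n\leq N/\ln^5N$, decision RLWE is hard for dimension $n$, modulus $q$, uniform secret, noise $\chi$, and $TN/n$ samples with zero offset. Hardness is measured in $N$.
\end{assumption}

\begin{remark}\label{rmkpoly}
By the \emph{polynomial hardness of RLWE} we mean that for every constant $c\in(0,1)$, Assumption \ref{asm2} holds with some $\sigma_0\leq n\leq N^c$. For $q\in\poly(N)$, this follows from the usual assumption that RLWE with polynomial modulus and polynomially many samples resists polynomial-time attacks, by taking $n=\Theta(N^c)$.
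\end{remark}

Let $r=N/n$ and $R'=\Z[x^r]\subset R$, which is the cyclotomic ring of dimension $n$. As in \citet{ghps}, write $y_t=\sum_{j=0}^{r-1}x^jy_{t,j}$ with $y_{t,j}\in R'_q$. This divides the $m$ positions of $y\in R_q^T$ into $Tr$ \emph{blocks} of size $n$. Multiplication by $z\in R'_q$ acts on each block separately.

The reduction sets $y$ to zero on every block that contains a flagged position. On these blocks it knows $yz$ exactly without knowing $z$. This extends the first-is-errorless idea of \citet{blprs} to rings. The zeros are then hidden by dividing all samples by one random unit.

\begin{algo}[Subring reduction]\label{alg1}
\emph{Setup:} a distinguisher $\sB$ for the dithered problem, a positive integer $B$, and $\rho\in(0,1)$. \emph{Input:} $Tr$ pairs $(y_{t,j},b_{t,j})\in(R'_q)^2$.
\begin{enumerate}
\item Draw a uniform $c\in R_q^T$ and seeds $\zeta$. If more than $\rho r$ positions of $c$ are flagged at radius $B$, return $0$. Otherwise let $Z$ be the union of the blocks containing a flagged position.
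\item For each block in $Z$, draw $e_{t,j}\sim\chi$ and replace the input pair by $(0,e_{t,j})$. Assemble the blocks into $y,b\in R_q^T$.
\item Draw a uniform unit $w\in R_q$ and a uniform $s'\in R_q$. Set $a=yw^{-1}$ and $d=c-b-as'$.
\item Set $o^{(l)}=F(c^{(l)}-e^{(l)},\zeta_l)$ for $l\in Z$, and $o^{(l)}=F(c^{(l)},\zeta_l)$ for $l\notin Z$.
\item Return $\sB(a,d,o)$.
\end{enumerate}
\end{algo}

The main point is that $a$ is almost uniform, although $R_q$ may have exponentially many ideals. For an ideal $J$ of $R$ containing $q$, let $\|J\|=|R/J|$, and let $\omega(J)$ be the number of prime ideals containing $J$. With $q_0$ the least prime factor of $q$, define
\begin{equation}\label{kappa}
\kappa(\rho)=\sum_{J\supseteq qR,\ \|J\|\geq q_0^{1/\rho}}2^{\omega(J)}\|J\|^{\rho-1}.
\end{equation}

\begin{lemma}\label{lem4}
Let $0<\rho<1$, and let $Z$ be any set of at most $\rho N$ of the $m$ positions.
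\begin{itemize}
\item[(i)] If $y\in R_q^T$ is uniform subject to $y_Z=0$ and $w$ is an independent uniform unit, then $yw^{-1}$ is within statistical distance $\kappa(\rho)$ of uniform.
\item[(ii)] For uniform $a\in R_q^T$, the map $s\mapsto(as)_Z$ is onto $\Z_q^Z$ except with probability at most $\kappa(\rho)$.
\item[(iii)] Let $\Lambda=\log_2(2N\omega(q))$. If $\rho\leq1/\Lambda$, then $\kappa(\rho)\leq6(3\omega(q))^8\,2^{-1/(\rho\Lambda)}$.
\item[(iv)] The fraction of units in $R_q$ is at least $1/(2\omega(q)+2)$.
\end{itemize}
\end{lemma}
\noindent\textbf{Proof.} See Appendix \ref{appE}. \hfill$\blacksquare$

\begin{theorem}\label{thm2}
Let the secret be uniform, let $n$ divide $N$, and let $K$ be the number of flagged positions in Step 1. Algorithm \ref{alg1}, denoted by $\sC$, is efficient and satisfies
\begin{equation}\label{tight}
\adv(\sB)\leq\adv(\sC)+3\kappa(\rho)+2m\tau_B+2\,\p(K>\rho r).
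\end{equation}
In particular, under Assumption \ref{asm2}, the dithered problem with $T$ samples is hard for every quantizer with
\begin{equation}\label{cond2}
24\,\delta\,\sigma_0\,T\,n\ln^4N\leq1 .
\end{equation}
\end{theorem}
\noindent\textbf{Proof.} See Appendix \ref{appF}. \hfill$\blacksquare$

\begin{corollary}\label{cor2}
Under Assumption \ref{asm2}, decision RLWE with $T$ samples, uniform secret, zero offset and noise $\DG_\Gamma(\sigma^2)$ is hard if $\min\{\sigma,\Gamma,q\}\geq72\sigma_0Tn\ln^4N$. Under the polynomial hardness of RLWE, $\min\{\sigma,\Gamma,q\}\geq TN^\varepsilon$ suffices for any constant $\varepsilon>0$.
\end{corollary}
\noindent\textbf{Proof.} Apply Theorem \ref{thm2} to the quantizer of Lemma \ref{lem1}(ii), and subtract the dither. For the second claim, take $c<\varepsilon/2$ in Remark \ref{rmkpoly}. \hfill$\blacksquare$

The resulting trade-off between the switching rate and the number of samples is sharp in the exponent:
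\begin{corollary}\label{cor3}
Let $\alpha\geq0$ and $\beta>0$ be constants, let $T=\lceil N^\alpha\rceil$, and let the secret be uniform. If $\alpha<\beta$, then under the polynomial hardness of RLWE the dithered problem is hard for every quantizer with $\delta\leq N^{-\beta}$. If $\alpha>\beta$, then it is not hard for some such quantizer.
\end{corollary}
\noindent\textbf{Proof.} For $\alpha<\beta$, take $c<(\beta-\alpha)/2$ in Remark \ref{rmkpoly}. Then \eqref{cond2} holds for large $N$.

For $\alpha>\beta$, let $F$ return its input with probability $\delta=N^{-\beta}$, and a fixed erasure symbol otherwise. Its switching rate is $\delta$. Once $\delta T\geq4$, the Chernoff bound shows that at least $2N$ coefficients are revealed, except with probability $\exp(-N/2)$. Test in polynomial time whether the resulting linear equations in the $N$ coefficients of $s$ are solvable modulo $q$. For real samples they always are. For at least $2N$ uniform right-hand sides they are solvable with probability at most $q^{-N}$. \hfill$\blacksquare$

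\begin{remark}
The optimality in Corollary \ref{cor3} concerns the class of all quantizers. It is not an attack on rounding or on truncated noise. For rounding with unboundedly many samples, \citet{nr} give a barrier to a natural class of reductions.
\end{remark}

\subsection{IND-CPA security for any truncation ratio}
\begin{theorem}\label{thm3}
Let $W=\min\{\sigma,\Gamma,q\}$. The CKKS cryptosystem with noise $\DG_\Gamma(\sigma^2)$ and $T\geq2$ published pairs is IND-CPA secure in each of the following cases.
\begin{itemize}
\item[(i)] $\mathcal S$ is admissible modulo $\mathfrak pq$, $\mathcal V=\ZO(1/2)$, and $W\geq\sigma_0TN^{1+\varepsilon}$ for a constant $\varepsilon>0$. Assumption \ref{asm1} holds with $(q,\mathcal S,T,\mu)$ replaced by $(\mathfrak pq,\mathcal S,T,\mu)$ and by $(q,\mathcal V,2,0)$.
\item[(ii)] $\mathcal S=\mathcal V=\DG_\Gamma(\sigma^2)$, there are no evaluation keys ($\mu=0$), and $W\geq72\sigma_0(T+1)n\ln^4N$. Assumption \ref{asm2} holds with $(q,T)$ replaced by $(\mathfrak pq,T+1)$.
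\end{itemize}
\end{theorem}
\noindent\textbf{Proof.} See Appendix \ref{appG}. \hfill$\blacksquare$

\begin{remark}
Here $T$ counts keys and not ciphertexts, so it does not limit the identification horizon. In the setting of \citet{source}, the keys of colluding sensors and their re-encryption keys towards the honest sensor are computed from their own secrets and the published pairs. An IND-CPA adversary can generate them itself, so Theorem \ref{thm3} covers this collusion. It does not cover the release of decrypted estimates, which needs a stronger security notion \citep{lm}.
\end{remark}

\section{Numerical example}
We evaluate \eqref{tight} for $N=2^{17}$, $n=2^{11}$, $T=3$, $\sigma_0=3.2$, and a prime $q\equiv1\pmod{2N}$ with $2^{53}<q<2^{54}$. The subring problem has $192$ samples, and its parameters lie in the range estimated at 128-bit classical security by \citet{standard}. Consider either dithered rounding with $p=2^{25}$, or additive noise with $\sigma=\Gamma=2^{30}$, which is truncated at $1\sigma$. By Lemma \ref{lem1}, $\delta\leq2^{-28}$ in both cases.

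Take $B=44$ and $\rho=1/4$, so that $\rho r=16$. By \eqref{tail}, $2m\tau_B<2^{-115}$. By \eqref{flag}, $\E K\leq88\cdot3\cdot2^{17-28}<0.129$, and hence $2\p(K\geq17)\leq2\cdot0.129^{17}/17!<2^{-97}$. Since $q$ splits into $N$ prime ideals of norm $q$,
\[
\kappa(1/4)=\sum_{j\geq4}\binom Nj(2q^{-3/4})^j\leq\sum_{j\geq4}2^{-21.75j}<2^{-86.9}.
\]
Therefore $\adv(\sB)\leq\adv(\sC)+2^{-85}$, with a single call to $\sB$.

For comparison, a statistical argument must discard every run in which the Gaussian noise changes a rounded coefficient. Here that happens with probability about $m\,\E_{j\sim\chi}|j|\,p/q>2^{-10}$. The example shows that \eqref{tight} is meaningful at finite sizes, although the noise is much wider than in current libraries.

\section{Conclusion}
For boundedly many samples over power-of-two cyclotomic rings, Gaussian RLWE has been shown to imply the pseudorandomness of rounding and of arbitrarily truncated noise, with polynomial modulus and polynomial width. A subring reduction has given the optimal exponent of the number of samples for the class of dithered quantizers with uniform secret. The IND-CPA security of the CKKS cryptosystem has been derived for every truncation ratio when the noise is wide enough. Two questions remain: whether width $TN^\varepsilon$ also suffices for undithered rounding and for ternary secrets, and whether the bound on $T$ can be removed for rounding and truncated noise over rings.

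\appendix
\section{Proof of Lemma \ref{lem1}}\label{appA}
(i) As $u$ runs from $0$ to $q$, the nondecreasing integer $\lfloor pu/q+1/2\rfloor$ increases by $p$. Hence it changes at most $p$ times.

(ii) We use a discrete form of the layered coupling of \citet{wilson}. The distribution $\psi=\DG_\Gamma(\sigma^2)$ is symmetric and nonincreasing on $j\geq0$. Draw $H\geq0$ with $\p(H=j)=(2j+1)(\psi(j)-\psi(j+1))$; these probabilities sum to one. Then draw a uniform residue $U$ modulo $2H+1$, and put $\zeta=(H,U)$. For $u\in\{0,\dots,q-1\}$, let $F(u,\zeta)$ be the reduction modulo $q$ of the unique integer in $[u-H,u+H]$ congruent to $U$.

This integer equals $u+i$ with probability $\sum_{j\geq|i|}(\psi(j)-\psi(j+1))=\psi(i)$. For $u\neq q-1$, it differs between $u$ and $u+1$ only if $u-H\equiv U$, which has probability $\E(2H+1)^{-1}=\psi(0)$. Thus $\delta\leq\psi(0)+1/q$. There are at least $\min\{\sigma,\Gamma\}$ integers with $|j|\leq\min\{\sigma,\Gamma\}$, and each has Gaussian weight at least $\exp(-1/2)>1/2$. Hence $\psi(0)\leq2/W$ and $\delta\leq3/W$. \hfill$\blacksquare$

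\section{Proof of Lemma \ref{lem2}}\label{appB}
\textbf{Step 1.} We check admissibility. Put $\vartheta=\exp(-1/(2\sigma_0^2))\geq\exp(-1/2)$. Jacobi's triple product gives
\[
\hat\chi(t)=\prod_{j\geq1}\Big(1-\frac{4\vartheta^{2j-1}}{(1+\vartheta^{2j-1})^2}\sin^2(\pi t/q)\Big).
\]
All factors lie in $[0,1]$, and $4\vartheta/(1+\vartheta)^2>0.9$. Hence
\begin{equation}\label{chihat}
0\leq\hat\chi(t)\leq\exp(-0.9\sin^2(\pi t/q)).
\end{equation}
For $\beta\leq1/2$, the transform of $\ZO(\beta)$ is $1-2\beta\sin^2(\pi t/q)$, which lies between $0$ and $\exp(-2\beta\sin^2(\pi t/q))$. The transform of the uniform distribution vanishes at $t\neq0$. Finally, $\HWT(h)$ is $\ZO(h/N)$ conditioned on weight $h$. This is the most likely weight, so it has probability at least $1/(N+1)$. All four distributions are therefore admissible.

Now fix $w\neq0$, $\alpha$ and $S$ as in \eqref{eta}. Let $\ell$ be the largest power of two not exceeding $N^{c_0}$, with $N$ so large that $\ell\geq2$, and put $L=N/\ell$. Index coefficients by $0,\dots,N-1$, and let
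\[
I_1=\{0,1,\dots,\ell-1\},\qquad I_2=\{0,L,\dots,(\ell-1)L\}.
\]
A \emph{relation on $I$} is a nonzero $f\in R$ with coefficients in $\{0,\pm1\}$, supported on $I$, such that $fw=0$ in $R_q$.

\textbf{Step 2.} Suppose that for some $I\in\{I_1,I_2\}$ there is no relation on $I$. We bound the first factor in \eqref{eta}. For uniform $c\in R_q$, put $\theta_l=\sin^2(\pi(c\bar w)^{(l)}/q)$. Admissibility and Fourier inversion give
\[
\p(ws=\alpha)\leq(N+1)\,\E_c\prod_l|\hat\nu((c\bar w)^{(l)})|\leq(N+1)\,\E_c\exp\Big(-N^{c_0-1}\sum_l\theta_l\Big).
\]
The index set is a disjoint union of $L$ translates of $I$. The sums of $\theta_l$ over these translates have the same law, because $x^{-j}c$ is uniform for every $j$. By H\"older's inequality, $LN^{c_0-1}\geq1$, and $\exp(-\theta)\leq1-\theta/2$ on $[0,1]$, the last expectation is at most
\[
\E_c\exp\Big(-LN^{c_0-1}\sum_{l\in I}\theta_l\Big)\leq\E_c\prod_{l\in I}(1-\theta_l/2).
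\]
Let $f$ have independent $\ZO(1/4)$ coefficients on $I$ and zeros elsewhere. The right side equals $\E_c\E_f\,\eq(\langle c\bar w,f\rangle)=\p(fw=0)$. As there is no relation on $I$, this is $\p(f=0)=(3/4)^\ell$. Thus
\begin{equation}\label{case1}
\p(ws=\alpha)\leq(N+1)(3/4)^\ell .
\end{equation}

\textbf{Step 3.} Suppose that there are relations $f_1$ on $I_1$ and $f_2$ on $I_2$. We bound the second factor in \eqref{eta}. Lift $w$ to $R$ with coefficients in $[-q/2,q/2)$, and write $w=\sum_{j=0}^{L-1}x^jw_j$ with $w_j\in\Z[x^L]$. Extend the sequence to $j\in\Z$ by $w_{j+L}=x^{-L}w_j$. Then $f_1w\equiv0$ means that
\[
\sum_{i=0}^{\ell-1}f_1^{(i)}w_{j-i}\equiv0\pmod q\qquad\forall j\in\Z .
\]
The lowest nonzero coefficient of $f_1$ is $\pm1$. So each $w_j$ is, modulo $q$, an integer combination of its $\ell-1$ predecessors. If $\ell$ consecutive terms vanished modulo $q$, all later terms would vanish, contrary to $w\neq0$. Since $\ell$ divides $L$, at least $L/\ell=N/\ell^2$ of $w_0,\dots,w_{L-1}$ are nonzero.

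For such a $w_j$, the product $f_2w_j$ is nonzero because $R$ is a domain. It is divisible by $q$ because $f_2\in\Z[x^L]$ and $f_2w\equiv0$. Each of its coefficients is a signed sum of at most $\ell$ coefficients of $w_j$. Hence $w_j$ has a coefficient $t$ with $q/\ell\leq|t|\leq q/2$, and then $\sin^2(\pi t/q)\geq4/\ell^2$. By \eqref{chihat} and $\ell^5\leq N$,
\begin{equation}\label{case2}
\prod_{l\notin S}|\hat\chi(w^{(l)})|^2\leq\exp\Big(-\frac4{\ell^2}\Big(\frac N{\ell^2}-k\Big)\Big)\leq\exp(k-4\ell).
\end{equation}
Both factors in \eqref{eta} are at most one, and $\ell>N^{c_0}/2$. So \eqref{case1} and \eqref{case2} give $\eta_k\in\negl(N)$. \hfill$\blacksquare$

\section{Proof of Lemma \ref{lem3}}\label{appC}
Let $\iota$ be uniform on $\mathcal I$ and independent of everything else. Write $f=f_\iota$ and $J=\one_{\{e'_S=\xi'\}}$. The sum in the lemma equals $|\mathcal I|D$, where $D=\E[f(X+Y)\one_{\{e_S=\xi\}}J]$. Given $(\iota,s)$, let $X'$ and $(Y',J')$ be independent copies of $X$ and $(Y,J)$. Let $U,U'$ be independent and uniform on $G$. Define
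\[
Q(z)=f(z+Y)f(z+Y').
\]

\textbf{Step 1.} We remove the first indicator. Condition on $(\iota,s,a,e)$, and let $\E_Y$ average over $(a',e')$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{cs1}
D^2\leq\E\big(\E_Y[f(X+Y)J]\big)^2=\E[JJ'Q(X)]=V_0+V_1,
\end{equation}
where $V_0=\E[JJ'Q(U)]$ and $V_1=\E[JJ'(Q(X)-Q(U))]$.

\textbf{Step 2.} We show that $V_0\leq\eta_k$. Expand $f(a,b)=\sum_{(\alpha,w)\in G}\tilde f(\alpha,w)\,\eq(\langle\alpha,a\rangle+\langle w,b\rangle)$. Then $\tilde f(0,0)=0$ and $\sum|\tilde f|^2\leq1$. Parseval's identity in the variable $U$ yields
\[
V_0=\E_{\iota,s}\sum_{\alpha,w}|\tilde f(\alpha,w)|^2\,\Big|\E_Y\big[\eq(\langle\alpha,a'\rangle+\langle w,a's+\mu(s)+e'\rangle)J\big]\Big|^2 .
\]
The average over $a'$ is the indicator of $\alpha+w\bar s=0$. The offset contributes a factor of modulus one. The average over $e'$ has modulus at most $\prod_{l\notin S}|\hat\chi(w^{(l)})|$. Since $f$ does not depend on $s$,
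\[
V_0\leq\E_\iota\sum_{\alpha,w}|\tilde f(\alpha,w)|^2\,\p_s(w\bar s=-\alpha)\prod_{l\notin S}|\hat\chi(w^{(l)})|^2 .
\]
The terms with $w=0$ vanish. For $w\neq0$, choose $t$ with $w_t\neq0$, and keep only the equation $\bar w_ts=-\bar\alpha_t$ and the factors belonging to $w_t$. The coefficients of $\bar w_t$ and $w_t$ agree up to order and sign. So by \eqref{eta}, the multiplier of $|\tilde f(\alpha,w)|^2$ is at most $\eta_k$.

\textbf{Step 3.} We remove the remaining indicators. Let $H=\E[Q(X)-Q(U)\mid\iota,s,Y,Y']$. Given $(\iota,s)$, the pair $(X,U)$ is independent of $(Y,J,Y',J')$. Hence $V_1=\E[JJ'H]$ and
\begin{equation}\label{cs2}
V_1^2\leq\E H^2=\E\big[(Q(X)-Q(U))(Q(X')-Q(U'))\big].
\end{equation}

The algorithm $\sC$ parses its $4T$ samples as $(X,X',Y,Y')$ and draws $\iota,U,U'$. The product in \eqref{cs2} contains eight values of $f$. The algorithm estimates each value $f(z)$ by the output bit of a fresh run on $(\iota,z)$, minus that of a fresh run on $\iota$ and a new uniform point. These estimates are conditionally independent and unbiased, and lie in $[-1,1]$. Substituting them gives an unbiased estimate $\Xi\in[-4,4]$ of the product. Then $\sC$ accepts with probability $(4+\Xi)/8$.

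On RLWE input, $\E\Xi=\E H^2$. On uniform input, $X,X',U,U'$ are independent and uniform given $(\iota,Y,Y')$, so $\E\Xi=0$. Therefore $\E H^2=8\,\adv(\sC)$. Together with \eqref{cs1}, \eqref{cs2} and Step 2, this gives $D^2\leq\eta_k+\sqrt{8\,\adv(\sC)}$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm1}}\label{appD}
Let $\sB$ be an efficient distinguisher, and put $A(a,u)=\p(\sB(a,F(u))=1)$. Let $\E_0$ denote expectation over uniform $(a,u)$, and $\E_1$ expectation over uniform $a$ and $u=as+\mu(s)$. Fix an integer $k\geq0$, and take $B=\lceil\sigma_0\ln N\rceil$.

\textbf{Step 1.} We define the tests for Lemma \ref{lem3}. On input $\iota=(S,\xi,\xi')$ and $(a,v)\in G$, draw seeds $\zeta$. Reject unless $S$ is exactly the set of positions of $v$ flagged at radius $2B$. Otherwise set
\[
o^{(l)}=F(v^{(l)}-\xi^{(l)}-\xi'^{(l)},\zeta_l)\ \ (l\in S),\qquad o^{(l)}=F(v^{(l)},\zeta_l)\ \ (l\notin S),
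\]
and return $\sB(a,o)$. Let $g_\iota(a,v)$ be the acceptance probability, and put
\[
\Phi(a,u)=\E_{e,e'\sim\chi}\sum_{\iota\in\mathcal I}\one_{\{e_S=\xi\}}\one_{\{e'_S=\xi'\}}\,g_\iota(a,u+e+e').
\]

\textbf{Step 2.} We compare $\Phi$ with $A$. For fixed $e,e',\zeta$, at most one $\iota$ contributes, since $S$ must be the flagged set and $\xi,\xi'$ are then determined. Suppose that all coefficients of $e$ and $e'$ lie in $[-B,B]$, which fails with probability at most $2m\tau_B$. If at most $k$ positions are flagged, then exactly one $\iota$ contributes, and it gives $\sB$ the vector $F(u)$. Otherwise none contributes.

Under $\E_0$, the vector $u+e+e'$ is uniform. By \eqref{flag}, more than $k$ positions are then flagged with probability at most $(4B\delta m)^{k+1}$. Hence
\begin{equation}\label{sandwich}
\E_1\Phi\leq\E_1A+2m\tau_B,\qquad \E_0\Phi\geq\E_0A-2m\tau_B-(4B\delta m)^{k+1}.
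\end{equation}

\textbf{Step 3.} We apply Lemma \ref{lem3}. Under $\E_1$, the pair $(a,u+e+e')$ has the law of $X+Y$ in \eqref{XY}, jointly with $(e,e')$. Under $\E_0$, it is uniform and independent of $(e,e')$. So $\E_1\Phi-\E_0\Phi$ is exactly the sum in Lemma \ref{lem3}. With \eqref{sandwich}, we obtain
\[
\E_0A-\E_1A\leq(4B\delta m)^{k+1}+4m\tau_B+|\mathcal I|\Big(\eta_k+\sqrt{8\,\adv(\sC)}\Big)^{1/2}.
\]
For fixed $k$, we have $|\mathcal I|\leq(1+m(2B+1)^2)^k\in\poly(N)$. The last two terms are thus negligible by \eqref{tail}, Lemma \ref{lem2} and Assumption \ref{asm1}. By \eqref{cond1}, $4B\delta m\leq8N^{-\varepsilon}\ln N$. The same argument applied to $1-\sB$ bounds $\E_1A-\E_0A$. Consequently,
\[
\adv(\sB)\leq(8N^{-\varepsilon}\ln N)^{k+1}+\negl(N)
\]
for every fixed $k$. Given any $C>0$, choosing $k$ with $\varepsilon(k+1)>C$ shows that $\adv(\sB)<N^{-C}$ for large $N$. \hfill$\blacksquare$

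\section{Proof of Lemma \ref{lem4}}\label{appE}
\textbf{Step 1.} We show that for every ideal $I$ of $R_q$,
\begin{equation}\label{count}
\#\{\lambda\in I^T:\lambda\text{ is supported on }Z\}\leq|I|^\rho .
\end{equation}
Shearer's inequality \citep{shearer} states the following. If a family of coordinate sets covers each coordinate of a random vector $j$ times, then the entropies of the restrictions to these sets sum to at least $j$ times the entropy of the vector.

Let $Z_t$ be the part of $Z$ in sample $t$, and let $c$ be uniform on $I$. The $N$ cyclic shifts of the complement of $Z_t$ cover each position $N-|Z_t|$ times. The restrictions of $c$ to these shifts have equal entropy, since multiplication by $x$ permutes $I$ and shifts the coefficients up to sign. Thus the projection of $I$ onto the complement of $Z_t$ has at least $|I|^{1-|Z_t|/N}$ elements. Its kernel therefore has at most $|I|^{|Z_t|/N}$ elements. Multiplying over $t$ gives \eqref{count}.

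The set in \eqref{count} is a subgroup of $\Z_q^m$. If it contains a nonzero element, then it has at least $q_0$ elements, and so $|I|\geq q_0^{1/\rho}$.

\textbf{Step 2.} We bound the Fourier coefficients $\phi(c)=\E_w\eq(\langle c,w\rangle)$ of a uniform unit $w$. For an ideal $I$ of $R_q$, let $I^\perp=\{v\in R:\langle c,v\rangle\equiv0\ \forall c\in I\}$. This is an ideal containing $q$, and $I$ is the character group of $R/I^\perp$. In particular, $\|I^\perp\|=|I|$ and the map $I\mapsto I^\perp$ is injective.

A uniform unit of $R_q$ reduces to a uniform unit of $R/I^\perp$, which is a product of $\omega(I^\perp)$ local rings. Consider a finite local ring whose residue field has $Q$ elements. The uniform distribution on its units has Fourier coefficient $1$ at the trivial character, $-1/(Q-1)$ at the other $Q-1$ characters trivial on the maximal ideal, and $0$ elsewhere. The absolute values sum to $2$. Hence
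\begin{equation}\label{ram}
\sum_{c\in I}|\phi(c)|=2^{\omega(I^\perp)}.
\end{equation}

\textbf{Step 3.} We prove (i) and (ii). In this step $\lambda$ ranges over the vectors in $R_q^T$ supported on $Z$. Put $c_\lambda=\sum_t\lambda_t\bar a_t$. The density of $yw^{-1}$ with respect to the uniform distribution is
\[
\mathcal L(a)=q^{|Z|}\,\p_w((aw)_Z=0)=\sum_\lambda\E_w\eq(\langle\lambda,aw\rangle)=1+\sum_{\lambda\neq0}\phi(c_\lambda).
\]
For uniform $a$, the element $c_\lambda$ is uniform on the ideal $I_\lambda$ generated by $\lambda_1,\dots,\lambda_T$. Using \eqref{ram}, and then grouping the vectors $\lambda$ by $I_\lambda$ and using Step 1, we get
\[
\E_a|\mathcal L(a)-1|\leq\sum_{\lambda\neq0}\frac{2^{\omega(I_\lambda^\perp)}}{|I_\lambda|}\leq\sum_{I:\,|I|\geq q_0^{1/\rho}}2^{\omega(I^\perp)}|I|^{\rho-1}\leq\kappa(\rho).
\]
This proves (i). The map in (ii) fails to be onto exactly when some $\lambda\neq0$ is orthogonal to its image, that is, when $c_\lambda=0$. This has probability at most $\sum_{\lambda\neq0}|I_\lambda|^{-1}\leq\kappa(\rho)$.

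\textbf{Step 4.} We prove (iii) and (iv). The only prime ideal of $R$ above $2$ has norm $2$. Above an odd prime there are at most $N$ prime ideals, and their common norm is a power of that prime congruent to $1$ modulo $2N$. Order the odd primes dividing $q$ by this norm. The norms are distinct, so the $j$-th exceeds $2Nj$.

Let $\theta=1-2/\Lambda\geq1/2$. Since $\rho-1\leq-\theta-1/\Lambda$ and $q_0\geq2$, unique factorization of ideals gives
\[
\kappa(\rho)\leq2^{-1/(\rho\Lambda)}\sum_{J\supseteq qR}2^{\omega(J)}\|J\|^{-\theta}\leq2^{-1/(\rho\Lambda)}\prod_{\mathfrak m}\Big(1+\frac2{\|\mathfrak m\|^\theta-1}\Big),
\]
where $\mathfrak m$ runs over the prime ideals containing $q$. The prime above $2$ contributes less than $6$. For $j\leq\omega(q)$ we have $(2Nj)^{2/\Lambda}\leq4$. So a prime ideal above the $j$-th odd prime satisfies $\|\mathfrak m\|^\theta-1\geq Nj/2-1\geq Nj/4$. The odd primes thus contribute at most $\exp(\sum_{j\leq\omega(q)}8/j)\leq(3\omega(q))^8$, which proves (iii). Finally, the fraction of units is
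\[
\prod_{\mathfrak m}\Big(1-\frac1{\|\mathfrak m\|}\Big)\geq\frac12\prod_{j\leq\omega(q)}\Big(1-\frac1{2Nj}\Big)^N\geq\frac12\prod_{j\leq\omega(q)}\frac j{j+1}=\frac1{2\omega(q)+2}.
\]
\hfill$\blacksquare$

\section{Proof of Theorem \ref{thm2}}\label{appF}
An element of $R_q$ is a unit exactly when the determinant of its multiplication matrix is coprime to $q$. So by Lemma \ref{lem4}(iv), $w$ can be sampled efficiently, and $\sC$ is efficient.

\textbf{Step 1.} We define two reference experiments. Draw $c,\zeta$, a uniform $a$, and $e\sim\chi$ independently. Let $u=as$ with an independent uniform $s$ in the first experiment, and let $u$ be independent and uniform in the second. Run $\sB$ on
\begin{equation}\label{ref}
a,\qquad d=c-u-e,\qquad o^{(l)}=F(c^{(l)}-e^{(l)},\zeta_l),\quad l=1,\dots,m.
\end{equation}
Since $c$ is uniform, $d$ is uniform and independent of $(a,u,\zeta)$. Moreover, $c-e=u+d$. Hence these experiments produce exactly the two distributions of the dithered problem.

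\textbf{Step 2.} We compare Algorithm \ref{alg1} with them. Fix $(c,\zeta)$ with $K\leq\rho r$, so that $|Z|\leq nK\leq\rho N$. For either type of input, $y$ is uniform subject to $y_Z=0$. By Lemma \ref{lem4}(i), $a$ is within distance $\kappa(\rho)$ of uniform.

Suppose that the input consists of RLWE samples with secret $z\in R'_q$. Then $b=yz+e$ on every block, including those in $Z$, where $e\sim\chi$ is independent of $(y,w,z)$. Thus
\[
b+as'=as+e,\qquad s=wz+s'.
\]
The secret $s$ is uniform and independent of $(a,e)$, because $s'$ is. With $u=as$, the law of $(a,u,e)$ is within $\kappa(\rho)$ of its law in the first experiment.

Suppose that the input is uniform. We may then write $b=u'+e$, where $e\sim\chi$, the vector $u'$ is uniform subject to $u'_Z=0$, and $a,u',e,s'$ are independent. Put $u=u'+as'$. Whenever $s'\mapsto(as')_Z$ is onto, $u$ is uniform given $(a,e)$. By Lemma \ref{lem4}(i) and (ii), the law of $(a,u,e)$ is within $2\kappa(\rho)$ of its law in the second experiment.

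In both cases the algorithm uses $d=c-u-e$. Its vector $o$ agrees with \eqref{ref} on $Z$. Positions outside $Z$ are unflagged, so it also agrees there unless some $|e^{(l)}|>B$. That event has probability at most $m\tau_B$. Adding these errors and $\p(K>\rho r)$ for each type of input proves \eqref{tight}.

\textbf{Step 3.} We choose $B=\lceil\sigma_0\ln N\rceil$ and $\rho=\ln^{-3}N$. Then $m\tau_B\in\negl(N)$ by \eqref{tail}. Since $\omega(q)\leq\log_2q\in\poly(N)$, we have $\Lambda=O(\ln N)$, and Lemma \ref{lem4}(iii) gives $\kappa(\rho)\in\negl(N)$. By \eqref{flag} and \eqref{cond2},
\[
\E K\leq2B\delta Tnr\leq4\delta\sigma_0Tnr\ln N\leq\rho r/6 .
\]
The variable $K$ is binomial. For an integer $j>\rho r$, we thus have $\p(K\geq j)\leq(\E K)^j/j!\leq(3\E K/j)^j\leq2^{-j}$. As $\rho r\geq\ln^2N$, it follows that $\p(K>\rho r)\in\negl(N)$. Finally, $\adv(\sC)\in\negl(N)$ by Assumption \ref{asm2}, so \eqref{tight} completes the proof. \hfill$\blacksquare$

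\section{Proof of Theorem \ref{thm3}}\label{appG}
\textbf{Step 1.} We show that two decision RLWE problems with noise $\DG_\Gamma(\sigma^2)$ are hard. The \emph{key problem} has modulus $\mathfrak pq$, secret distribution $\mathcal S$, $T$ samples and offset $\mu$. The \emph{encryption problem} has modulus $q$, secret distribution $\mathcal V$, two samples and zero offset. In case (i), both are hard by Corollary \ref{cor1}(ii).

In case (ii), Corollary \ref{cor2} gives hardness for $T+1$ samples $(a_t,b_t)$, $t=0,\dots,T$, modulo $\mathfrak pq$ with a uniform secret. We use the normal form of \citet{acps}. If $a_0$ is not a unit, return $0$. Otherwise put $a'_t=-a_ta_0^{-1}$ and $b'_t=b_t+a'_tb_0$ for $t\geq1$. Uniform samples remain uniform, and RLWE samples become $(a'_t,a'_te_0+e_t)$, whose secret $e_0$ has the noise distribution. By Lemma \ref{lem4}(iv), the advantage decreases by a factor of at most $2\omega(\mathfrak pq)+2\in\poly(N)$. So the key problem is hard. Keeping two samples and reducing them modulo $q$ shows that the encryption problem is hard.

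\textbf{Step 2.} We modify the IND-CPA experiment. By the hardness of the key problem, in which the sign of $a_t$ is immaterial, the published pairs can be replaced by uniform pairs. The public key $(b,a)$ is then uniform modulo $q$.

Next, replace the masks $(vb+e',va+e'')$ of the challenge ciphertexts by uniform pairs, one at a time. Each replacement is an instance of the encryption problem: the reduction lifts $(b,a)$ to a uniform pair modulo $\mathfrak pq$ with these residues, and generates all other pairs and ciphertexts itself. There are polynomially many ciphertexts, so the standard hybrid argument shows that the total change is negligible. In the last experiment the ciphertexts are independent of the plaintexts, and the advantage is zero. \hfill$\blacksquare$

\end{document}
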